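\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\objue{h^{UE}}
\def\objso{h^{SO}}
\def\objitap{h^{I_{\alpha}}}
\def\P{\mathcal{P}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\f{\mathbf{f}}

\title{Short Proofs of the Fairness and Efficiency Bounds for\\ Interpolated Traffic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing traffic to minimize the total travel time can leave some users on much slower routes than others who make the same trip. The Interpolated Traffic Assignment Problem (I-TAP) of Jalota, Solovey, Tsao, Zoepf, and Pavone limits this disparity by placing weight $\alpha$ on the system optimum objective and weight $1-\alpha$ on the user equilibrium objective. It comes with two guarantees: a bound on the total travel time and, for polynomial travel time functions of degree at most $m$ with non-negative coefficients, a bound of $1+m\alpha$ on the unfairness.

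We give short, self-contained proofs of both guarantees. The efficiency bound takes one chain of inequalities. The unfairness bound takes an induction whose step moves flow from one path to one other path, and it uses no equilibrium reformulation, KKT conditions, distance labels, or flow decomposition. The argument applies to all positive, non-decreasing, differentiable travel time functions with $y\,t'(y)\le m\,t(y)$. We also show that the sign condition on the coefficients, which the original proof uses but the original statement omits, cannot simply be dropped.
\end{abstract}

\section{Introduction}

On congested roads, the routes that drivers pick for themselves are generally not the ones that serve them best as a group. Selfish choices lead to a user equilibrium (UE), in which all users of an origin-destination (O-D) pair have the same travel time but the total may be large. The system optimum (SO) minimizes this total, often by sending a few users on long detours. The resulting \emph{unfairness} is measured by the largest ratio between the travel times of two routes of the same O-D pair.

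The search for assignments between these extremes goes back to Jahn et al.~\cite{jahn}. Jalota et al.~\cite{jalota} proposed to minimize a convex combination of the SO and UE objectives, a program they named the Interpolated Traffic Assignment Problem (I-TAP). Two theorems support the method. Their Theorem~1 bounds the loss in efficiency. Their Theorem~2 bounds the unfairness for polynomial travel time functions, and so tells a planner which interpolation parameters meet a target level $\beta$ of unfairness.

The second theorem carries most of the difficulty. It concerns every \emph{positive} path, i.e., every path whose edges each carry flow of the O-D pair, even if no user follows that path from end to end. Its proof recasts I-TAP as an equilibrium problem with tolls and applies the KKT conditions. It then reaches the positive paths through a separate lemma, which cuts and reassembles a whole family of routes. In this work, we obtain both theorems directly from the definition of a minimizer.

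\vspace{5pt}
\noindent\textbf{Contributions.}
We prove the unfairness bound $1+m\alpha$ by induction on the number of edges of a path (Theorem~\ref{thm:fair}). The idea is to let the path end at any vertex. Only its last edge then needs attention, and that edge is handled by rerouting a little of the flow that crosses it. The proof invokes no lemma. It assumes that the travel time functions are positive, non-decreasing, and differentiable with $y\,t_e'(y)\le m\,t_e(y)$, which includes every instance covered by the proof in~\cite{jalota}.

We also derive the two parts of the efficiency bound, which are argued separately in~\cite{jalota}, from one chain of inequalities (Theorem~\ref{thm:eff}). Finally, we show that the unfairness bound can fail for a positive, increasing, convex quartic with a negative coefficient (Lemma~\ref{lem:sign}). Thus the word ``polynomial'' in the original statement has to be read with the restriction that its proof uses.

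We discuss earlier arguments in Section~\ref{sec:related} and fix notation in Section~\ref{sec:model}. The proofs are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work} \label{sec:related}

The unfairness of the system optimum was bounded by Roughgarden~\cite{roughgarden}, relative to equilibrium travel times, and by Correa et al.~\cite{correa}, relative to other used routes. Su et al.~\cite{su} recently unified these bounds and added an average-case version. These works trap the marginal cost of an edge between its travel time and a multiple of it. We borrow that step unchanged, as does~\cite{jalota}. Between UE and SO, the edge costs $t_e+\alpha x_et_e'$ appear in the altruism model of Chen and Kempe~\cite{chen}, and Christodoulou et al.~\cite{christodoulou} obtain efficient approximate equilibria by minimizing modified potentials.

The routes we know to a bound on all positive paths have two stages. The first identifies an optimum with an equilibrium for the marginal costs, following Beckmann et al.~\cite{beckmann}. The second shows that every positive path of an equilibrium is a cheapest path, in one of three ways.
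\begin{enumerate}
\item[(i)] \emph{Splicing.} Basu et al.~\cite[Lemma~2]{basu}, followed by \cite[Lemma~1]{jalota}, choose a used route through each of the $r$ edges of the path. They reassemble these into the path itself and $r-1$ other routes, and compare total costs.
\item[(ii)] \emph{Distance labels.} One labels each vertex with its distance from the origin, shows that the cost of each flow-carrying edge equals the difference of its labels, and sums along the path; see, e.g.,~\cite{boyles,klimm}. This is the shortest complete earlier argument that we know.
\item[(iii)] \emph{Re-decomposition.} One appeals to flow decomposition to rewrite the equilibrium so that the given path is used, as Kleer and Sch\"afer do in the proof of~\cite[Theorem~1]{kleer}.
\end{enumerate}
Our proof replaces both stages by one induction. It considers one used route at a time, never selects a shortest path, and establishes no equality of costs. It is closest to (ii), so the saving over (ii) is smaller than the saving over the proof in~\cite{jalota}.

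The individual moves are classical. Shifting a little flow between two paths is the usual first-order test of optimality. Replacing the beginning of a used route and cancelling the common remainder is the exchange behind Bellman's principle, and it is applied to approximate equilibria in the proof of~\cite[Theorem~2]{kleer}. Our efficiency proof merges the two comparisons made in~\cite{jalota} into the basic estimate for penalty methods~\cite{fiacco}. The bounds belong to~\cite{jalota}; our contribution is the shorter derivation and the example in Lemma~\ref{lem:sign}.

\section{Model and Problem Definition} \label{sec:model}

We follow the notation of~\cite{jalota}. Let $G=(V,E)$ be a finite directed graph, possibly with parallel edges. Each edge $e$ has a differentiable, non-decreasing travel time function $t_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{>0}$. The convexity and Lipschitz assumptions of~\cite{jalota} will not be needed.

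Each commodity $k\in K$ is an O-D pair with a demand $d_k>0$, and $\P_k\neq\emptyset$ is the set of all simple paths from its origin $s_k$ to its destination, which differs from $s_k$. A feasible path flow $\f$ assigns an amount $\x_P\ge0$ to each such path so that $\sum_{P\in\P_k}\x_P=d_k$ for all $k$. It induces the commodity flows $x_e^k=\sum_{P\in\P_k:e\in P}\x_P$ and the feasible edge flow $\x$ with $x_e=\sum_k x_e^k$. The travel time of a path is $t_P(\x)=\sum_{e\in P}t_e(x_e)$. We write concatenation of paths by juxtaposition and allow the pieces to be empty.

\subsection{Traffic Assignment}

The SO and UE objectives are
\[
\objso(\x)=\sum_{e\in E}x_et_e(x_e),\qquad
\objue(\x)=\sum_{e\in E}\int_0^{x_e}t_e(y)\,\mathrm{d}y .
\]

\begin{definition}[I-TAP \cite{jalota}]
Given $\alpha\in[0,1]$, the program I-TAP$_\alpha$ minimizes
\[
\objitap(\x)=\alpha\,\objso(\x)+(1-\alpha)\,\objue(\x)
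\]
over all feasible path flows.
\end{definition}

A minimizer exists by compactness. We let $\f(\alpha)$ be an arbitrary minimizer and $\x(\alpha)$ its edge flow, so that $\x(0)$ is a UE solution and $\x(1)$ is an SO solution.

\subsection{Fairness and Efficiency Metrics}

The \emph{inefficiency ratio} of a feasible edge flow is $\rho(\x)=\objso(\x)/\objso(\x(1))$, and the Price of Anarchy is $\bar\rho=\rho(\x(0))$. Fairness is measured on the following paths.

\begin{definition}[Positive Path \cite{basu}]
A path $P\in\P_k$ is \emph{positive} if $x_e^k>0$ for every $e\in P$. We write $\P_k^+$ for the set of these paths.
\end{definition}

The \emph{unfairness} of $\f$ is
\[
U(\f)=\max_{k\in K}\ \max_{P,Q\in\P_k^+}\frac{t_P(\x)}{t_Q(\x)} .
\]

\subsection{Toy Network Example}

Two Pigou networks in series show why positive paths need an argument of their own (cf.~\cite{basu,su}). One unit of demand crosses two stages. Stage $i$ offers an edge $a_i$ with travel time $3$ and an edge $b_i$ with travel time $1+2y$ at flow $y$. The system optimum places flow $1/2$ on every edge, which can be done by splitting the demand equally between $a_1b_2$ and $b_1a_2$. Every user then has travel time $5$. However, the unused paths $a_1a_2$ and $b_1b_2$ are positive and have travel times $6$ and $4$, so the unfairness is $3/2$.

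\section{A Direct Analysis of I-TAP} \label{sec:main}

We prove the two guarantees in Section~\ref{sec:bounds} and examine the hypothesis of the unfairness bound in Section~\ref{sec:scope}.

\subsection{Solution Efficiency and Fairness} \label{sec:bounds}

We begin with efficiency, where it helps to view the UE term as a penalty that vanishes at $\x(0)$.

\begin{theorem}[Efficiency of I-TAP; {\cite[Theorem~1]{jalota}}] \label{thm:eff}
In the model of Section~\ref{sec:model}, for every $\alpha\in(0,1)$,
\[
\rho(\x(\alpha))\le\min\left\{\bar\rho,\ 1+\frac{1-\alpha}{\alpha}\cdot\frac{\objue(\x(1))-\objue(\x(0))}{\objso(\x(1))}\right\}.
\]
\end{theorem}

\begin{proof}
For feasible $\y$, let $g(\y)=\objso(\y)+\frac{1-\alpha}{\alpha}\big(\objue(\y)-\objue(\x(0))\big)$. The second term is non-negative, and $\x(\alpha)$ minimizes $g$ because $g-\objitap/\alpha$ is constant. Hence
\[
\objso(\x(\alpha))\le g(\x(\alpha))\le\min\{g(\x(0)),\,g(\x(1))\}.
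\]
Dividing by $\objso(\x(1))$ gives the result.
\end{proof}

We now turn to fairness. We assume that, for some $m>0$,
\begin{equation} \label{eq:growth}
y\,t_e'(y)\le m\,t_e(y)\qquad\text{for all } e\in E \text{ and } y\ge0 .
\end{equation}
Polynomials $\sum_{i=0}^m\gamma_iy^i$ with all $\gamma_i\ge0$, such as the BPR function, satisfy~\eqref{eq:growth} term by term.

\begin{theorem}[Fairness of I-TAP; {\cite[Theorem~2]{jalota}}] \label{thm:fair}
In the model of Section~\ref{sec:model}, suppose that~\eqref{eq:growth} holds. Then for every $\alpha\in[0,1]$, every optimal solution of I-TAP$_\alpha$ satisfies $U(\f(\alpha))\le1+m\alpha$. In particular, $U(\f(\alpha))\le\beta$ whenever $\alpha\le\frac{\beta-1}{m}$.
\end{theorem}

\begin{proof}
Write $\x=\x(\alpha)$. Let $c_e=t_e(x_e)+\alpha x_et_e'(x_e)>0$ be the partial derivative of $\objitap$ in $x_e$ at $\x$, and let $c(P)=\sum_{e\in P}c_e$. Fix a commodity $k$. We claim that
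\begin{center}
$c(P)\le c(Q)$ if the paths $P,Q$ lead from $s_k$ to the same vertex and $x_e^k>0$ for all $e\in P$.
\end{center}
We use induction on the number of edges of $P$, the empty path being trivial. Let $P=P'e$. Since $x_e^k>0$, some path $W=ReS$ in $\P_k$ has $\x_W>0$. Let $W'\in\P_k$ be the walk $QS$ with any cycles erased. Moving flow from $W$ to $W'$ preserves feasibility and changes $\objitap$ at the initial rate $c(W')-c(W)$, so optimality gives
\[
0\le c(W')-c(W)\le c(Q)-c(R)-c_e .
\]
Both $P'$ and $R$ lead from $s_k$ to the tail of $e$, so $c(P')\le c(R)$ by induction. Therefore $c(P)\le c(R)+c_e\le c(Q)$, as claimed.

For $P,Q\in\P_k^+$, the inequality $t_e'\ge0$, the claim, and~\eqref{eq:growth} now give, in this order,
\[
t_P(\x)\le c(P)\le c(Q)\le(1+m\alpha)\,t_Q(\x). \qedhere
\]
\end{proof}

\begin{remark}
The path $Q$ in the last display need not be positive. Under~\eqref{eq:growth}, every positive path is thus within a factor $1+m\alpha$ of the fastest path of its O-D pair, i.e., $\f(\alpha)$ is a $(1+m\alpha)$-Positive Nash Equilibrium in the sense of~\cite{basu}. Since only small moves of flow were tested, the same holds for every local minimizer of I-TAP$_\alpha$.
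\end{remark}

\subsection{Scope of the Unfairness Bound} \label{sec:scope}

Theorem~2 of~\cite{jalota} is stated for polynomial travel time functions of degree at most $m$, with no mention of signs. Its proof passes through~\eqref{eq:growth}, which it obtains from the estimate $\sum_i i\gamma_iy^i\le m\sum_i\gamma_iy^i$, and this step treats the coefficients as non-negative. Theorem~\ref{thm:fair} therefore covers every instance for which that proof is valid. The next lemma shows that no proof can cover arbitrary signs, even under all the standing assumptions of~\cite{jalota}.

\begin{lemma}[Failure with a Negative Coefficient] \label{lem:sign}
There is a two-edge parallel network with positive, increasing, convex polynomial travel time functions of degree at most $m=4$ such that $U(\f(\alpha))>1+m\alpha$ for $\alpha=1/2$.
\end{lemma}

\begin{proof}
Route a demand of $5$ over two edges with
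\[
t_1(y)=y^4-4y^3+6y^2+1,\qquad t_2(y)=318+2y .
\]
Since $t_1(0)=1$, $t_1'(0)=0$, and $t_1''(y)=12(y-1)^2$, both functions are positive, increasing, and convex on $\mathbb{R}_{\ge0}$. Let $c_i(y)=t_i(y)+\frac12y\,t_i'(y)$. Along the feasible flows $(y,5-y)$, the objective has derivative $c_1(y)-c_2(5-y)$, which is strictly increasing. It vanishes at $y=4$, because
\[
c_1(4)=97+\tfrac12\cdot4\cdot112=321,\qquad c_2(1)=320+\tfrac12\cdot1\cdot2=321 .
\]
The unique optimum is thus $(4,1)$, and its unfairness is $320/97>3=1+m\alpha$.
\end{proof}

\section{Conclusion and Future Work} \label{sec:conclusion}

We derived both guarantees of I-TAP by comparing its solution with explicit alternatives. Comparison with the UE and SO flows gives the efficiency bound. Under the growth condition~\eqref{eq:growth}, comparison with a flow in which a few users begin their trip differently gives the unfairness bound.

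Two directions remain outside our argument. First, the rerouted path $W'$ must be available to users, which may fail when a planner restricts the path sets as in~\cite{jahn}. It would be useful to know which restrictions preserve the bound on positive paths. Second, numerical methods stop before reaching an optimum and may leave small flows on poor routes. A version of the bound in terms of the optimality gap and a threshold for negligible flows would apply to such solutions.

\begin{thebibliography}{99}

\bibitem{basu}
S.~Basu, G.~Yang, T.~Lianeas, E.~Nikolova, and Y.~Chen.
Reconciling selfish routing with social good.
arXiv:1707.00208, 2017.

\bibitem{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}.
Yale University Press, 1956.

\bibitem{boyles}
S.~D. Boyles, N.~E. Lownes, and A.~Unnikrishnan.
\emph{Transportation Network Analysis, Volume~I: Static and Dynamic Traffic Assignment}.
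arXiv:2502.05182, 2025.

\bibitem{chen}
P.-A. Chen and D.~Kempe.
Altruism, selfishness, and spite in traffic routing.
In \emph{ACM Conference on Electronic Commerce}, 2008.

\bibitem{christodoulou}
G.~Christodoulou, E.~Koutsoupias, and P.~G. Spirakis.
On the performance of approximate equilibria in congestion games.
\emph{Algorithmica}, 61(1):116--140, 2011.

\bibitem{correa}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses.
Fast, fair, and efficient flows in networks.
\emph{Operations Research}, 55(2):215--225, 2007.

\bibitem{fiacco}
A.~V. Fiacco and G.~P. McCormick.
\emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}.
Wiley, 1968.

\bibitem{jahn}
O.~Jahn, R.~H. M\"ohring, A.~S. Schulz, and N.~E. Stier-Moses.
System-optimal routing of traffic flows with user constraints in networks with congestion.
\emph{Operations Research}, 53(4):600--616, 2005.

\bibitem{jalota}
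D.~Jalota, K.~Solovey, M.~Tsao, S.~Zoepf, and M.~Pavone.
Balancing fairness and efficiency in traffic routing via interpolated traffic assignment.
arXiv:2104.00098, 2021.

\bibitem{kleer}
P.~Kleer and G.~Sch\"afer.
Path deviations outperform approximate stability in heterogeneous congestion games.
arXiv:1707.01278, 2017.

\bibitem{klimm}
M.~Klimm and P.~Warode.
Computing all Wardrop equilibria parametrized by the flow demand.
arXiv:1805.12383, 2018.

\bibitem{roughgarden}
T.~Roughgarden.
How unfair is optimal routing?
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2002.

\bibitem{su}
P.-Y. Su, A.~Alanqary, B.~L. Ferguson, M.~Wu, A.~M. Bayen, and S.~Sastry.
Average unfairness in routing games.
arXiv:2601.16187, 2026.

\end{thebibliography}

\end{document}
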